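# Relaxation of Nonconvex Scalar Problems: Sharp Conditions for Lipschitz and Weak Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider scalar integrals $\int_\Omega f(t,u,\nabla u)\,dt$ over a bounded open set in $\mathbb R^n$. The integrand $f(t,x,\zeta)\ge0$ is Borel, integrably bounded on bounded sets, and continuous in $x$ locally uniformly in $\zeta$. Its growth from above is unrestricted. We first give a condition on $f$ that is necessary and sufficient for the convexified problem to be a lower semicontinuous relaxation with respect to Lipschitz convergence, for all boundary conditions. It replaces superlinear growth in a theorem of Hüsseinov. We then extend the relaxation to all of $W^{1,1}$, with weak convergence, when $f\ge\Phi(|\zeta|)$ for a superlinear Young function $\Phi$ and either $n\le2$ or $\int^\infty(s/\Phi(s))^{1/(n-2)}ds<\infty$. In all remaining cases there is a smooth $f\ge\Phi(|\zeta|)$ for which convexification strictly lowers the infimum. Under this growth condition a problem and its convexification have equal Lavrentiev gaps; without it, convexification can create a gap.

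**Keywords** Nonconvex variational problem, relaxation, Lipschitz convergence, Calderón condition, Lavrentiev phenomenon

**MR(2020) Subject Classification** 49J45, 46E35, 52A41

## 1 Introduction

Suppose that two functionals $J\le I$ are given on a set $X$ carrying a notion of convergence. As in [1], we call the minimization of $J$ a *relaxation* of the minimization of $I$ if every $u\in X$ is the limit of a sequence $u_k\in X$ with $I(u_k)\to J(u)$. The two problems then have the same infimum. If $J$ is also lower semicontinuous (always in the sequential sense below), its minimizers are exactly the limits of minimizing sequences of $I$. Such a statement gains content when the convergence is strengthened and when $X$ is enlarged. We study both possibilities for the scalar integral
$$J_f(u)=\int_\Omega f(t,u(t),\nabla u(t))\,dt,\qquad \Omega\subset\mathbb R^n,$$
and the integral $J_{f^{**}}$ of the convexification of $f$ in its last variable.

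Relaxation on the class of Lipschitz functions is treated by Ekeland and Temam [2] and by Marcellini and Sbordone [3]. Hüsseinov [1, Theorem 3.3] proved that, for continuous $f$ of superlinear growth, $J_{f^{**}}$ is a lower semicontinuous relaxation with respect to *Lipschitz convergence*, that is, uniform convergence with a common Lipschitz constant. Building on Bertin [4], Bertin and Huguet [5, Theorem 1.22] admitted integrands that are discontinuous in the gradient, provided they have a Lusin property in $t$ uniformly for bounded gradients. They also replaced superlinearity by a weaker sufficient condition, called (K).

Our first result, Theorem 3.1, gives the condition on $f$ that is necessary and sufficient for Hüsseinov's conclusion to hold for all boundary conditions. It is strictly weaker than (K), even for continuous integrands, and the uniform Lusin property is not needed. Here and in all our positive results, $f$ is nonnegative, Borel, integrably bounded on bounded sets, and continuous in the state variable locally uniformly in the gradient.

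Solutions of a convexified problem are in general only Sobolev functions, so one would like a relaxation on all of $W^{1,1}$. The classical results obtain it from upper bounds on the growth of $f$. In [4, 5] it is obtained for autonomous integrands, and under an anti-jump condition in $t$, by means of the Lipschitz approximation theorems of [6, 7]. That route is closed when Lipschitz functions are not dense in energy. Another line of work [8–10] rests on localization hypotheses or on the almost everywhere differentiability of admissible functions, which holds for $n=1$ and under coercivity of order $p>n$. For Carathéodory integrands we claim no novelty in these two cases.

Our main result, Theorem 3.2 together with Theorem 4.1, determines how much coercivity is needed. Let $\Phi$ be a superlinear Young function. Then $J_{f^{**}}$ is the weak relaxation of $J_f$ on $W^{1,1}$ for every $f\ge\Phi(|\zeta|)$ in our class if and only if
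$$n\le2,\qquad\text{or}\qquad n\ge3\ \text{ and }\ \int^\infty\Big(\frac{s}{\Phi(s)}\Big)^{1/(n-2)}ds<\infty. \tag{C}$$
The integral is that of Calderón's condition [11], taken in dimension $n-1$. Thus superlinearity alone suffices in the plane. For $n\ge3$ and $\Phi(s)=s^p$ the exact range is $p>n-1$. For $\Phi(s)=s^{n-1}\log^\alpha(e+s)$, $\alpha\ge0$, it is $\alpha>n-2$. The counterexamples have $C^\infty$ integrands.

These results bear on the phenomenon discovered by Lavrentiev [12] and Manià [13], in which the infimum over Lipschitz functions exceeds the infimum over Sobolev functions. Bertin [4] observed that its absence for $f^{**}$ implies its absence for $f$. We show that the two gaps are equal when $f\ge\Phi(|\zeta|)$ and (C) holds. When (C) fails, the phenomenon can occur for $f^{**}$ and not for $f$.

Several devices in the proofs are borrowed. Differentiation along selected surfaces for $p>n-1$ goes back to Goffman and Ziemer [14], and the same range of exponents appears in the work of Koch, Ruf and Schäffner [15] on convex integrands. Gluing by maxima and minima is familiar from scalar attainment theory; see, for example, [16]. Measurable dependence on $t$ is handled by Alberti's theorem [17]. The counterexample uses a penalty that vanishes on one graph, as Manià's does.

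Section 2 collects the facts on spannability that we need. Section 3 proves the relaxation theorems, and Section 4 shows that (C) is sharp. Section 5 treats minimizing sequences and the Lavrentiev phenomenon.

## 2 Spannability

Let $\Omega\subset\mathbb R^n$ be nonempty, bounded and open. We write $B(t,r)$ for an open ball, $B_R=B(0,R)$ and $B_\infty=\mathbb R^n$. A *Young function* will mean a convex $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(s)/s\to\infty$ as $s\to\infty$. Both $\Phi(s)$ and $\Phi(s)/s$ are then nondecreasing.

Throughout the paper, $f:\Omega\times\mathbb R\times\mathbb R^n\to[0,\infty)$ satisfies the following assumptions.

**(H1)** $f$ is Borel, and for each $N\in\mathbb N$ there is an integrable $a_N:\Omega\to[0,\infty)$ such that $f(t,x,\zeta)\le a_N(t)$ for $|x|,|\zeta|\le N$.

**(H2)** For each $t$, the function $f(t,\cdot,\zeta)$ is continuous, uniformly for $\zeta$ in bounded sets.

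For example, on $\Omega=(0,1)$ we may take $f=0$ for $|\zeta|=t$ and $f=1$ otherwise. This integrand lacks the uniform Lusin property assumed in [4, 5].

For $0<R\le\infty$ and $\zeta\in B_R$, put
$$f_R^{**}(t,x,\zeta)=\inf\Big\{\sum_{i=0}^n\lambda_if(t,x,\zeta_i):\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \zeta_i\in B_R,\ \sum\lambda_i\zeta_i=\zeta\Big\}. \tag{2.1}$$
By Carathéodory's theorem [18, §17], this is the greatest convex minorant of $f(t,x,\cdot)$ on $B_R$. In particular $f_\infty^{**}=f^{**}$, and $f_R^{**}$ decreases to $f^{**}$ as $R\to\infty$.

**Lemma 2.1** a) *For $R<\infty$ and each $t$, the function $f_R^{**}(t,\cdot,\cdot)$ is continuous on $\mathbb R\times B_R$.*

b) *Let $R\le\infty$, and let $x:\Omega\to\mathbb R$ and $\zeta:\Omega\to B_R$ be measurable. Then $g(t)=f_R^{**}(t,x(t),\zeta(t))$ is measurable. For each $\varepsilon>0$ there are measurable $\lambda_i\ge0$ and $\zeta_i:\Omega\to B_R$, $0\le i\le n$, such that almost everywhere*
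$$\sum\lambda_i=1,\qquad\sum\lambda_i\zeta_i=\zeta,\qquad g\le\sum\lambda_if(t,x,\zeta_i)\le g+\varepsilon. \tag{2.2}$$

*Proof* a) As in [5, Lemma 1.13], we have
$$|f_R^{**}(t,x,\zeta)-f_R^{**}(t,x',\zeta)|\le\sup_{B_R}|f(t,x,\cdot)-f(t,x',\cdot)|.$$
Now use (H2) and the continuity of finite convex functions on $B_R$.

b) We may take $x$ and $\zeta$ Borel. By (2.1), each set $\{g<c\}$ is the projection of a Borel set and is therefore Lebesgue measurable. Hence $g$ is Borel on a Borel set of full measure. Over that set, the conditions (2.2) define a Borel set with nonempty sections. The Jankov–von Neumann theorem provides a Lebesgue measurable selection [19, Theorems 18.1 and 21.10]. □

Condition (K) of [5] requires that for every $L$ there be a finite $R>L$ with $f_R^{**}=f^{**}$ for almost all $t$ and all $|x|,|\zeta|<L$. We ask for this equality only inside cones, and only near their vertices.

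**Definition 2.2** *The integrand $f$ satisfies condition* (S) *if for every $(t_0,x_0)\in\overline\Omega\times\mathbb R$ and every $L>0$ there is a finite $R>L$ such that, for almost every $t\in\Omega\cap B(t_0,1/R)$,*
$$f_R^{**}(t,x,\zeta)=f^{**}(t,x,\zeta)\quad\text{whenever}\quad|x-x_0|<L|t-t_0|,\ \ |\zeta|<L.$$

Clearly (K) implies (S). The next lemma and its corollary are versions of [1, Theorem 2.5] and of results in [5, Section 1].

**Lemma 2.3** *Let $h:\mathbb R^n\to[0,\infty)$ and $R\ge L+1$. Suppose that $h\le M$ on $B_{L+1}$ and that $h(\eta)\ge M(1+L+|\eta|)$ for $|\eta|\ge R$. Then $h_R^{**}=h^{**}$ on $B_L$.*

*Proof* Let $\ell$ be an affine function supporting $h_R^{**}$ at $\zeta\in B_L$. Then $\ell\le h$ on $B_R$. Since $\ell(\zeta)\ge0$ and $\ell\le M$ on $B_{L+1}$, we have $|\nabla\ell|\le M$. Thus $\ell(\eta)\le M(1+L+|\eta|)$, and so $\ell\le h$ everywhere. It follows that $h^{**}(\zeta)\ge\ell(\zeta)=h_R^{**}(\zeta)$. □

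**Corollary 2.4** *Let $f(t,x,\zeta)/|\zeta|\to\infty$ as $|\zeta|\to\infty$, uniformly for $t\in\Omega$ and bounded $x$. Then $f^{**}(t,\cdot,\cdot)$ is continuous for each $t$. If $f$ is also bounded on bounded sets, it satisfies* (K), *and hence* (S).

*Proof* For fixed $t$, apply Lemma 2.3 with $M=a_N(t)$, $N\ge L+1$. It shows that on bounded sets $f^{**}(t,\cdot,\cdot)$ equals some $f_R^{**}(t,\cdot,\cdot)$, which is continuous. In the second case $M$ and $R$ can be chosen independently of $t$. □

**Example 2.5** Let $\Omega=(0,1)$. Let $D_k$, $k\ge1$, be the disjoint discs with centres $(4^{-k},2^{-k})$ and radii $4^{-k-1}$, and put
$$f(t,x,\zeta)=\sum_k\operatorname{dist}\big((t,x),\mathbb R^2\setminus D_k\big)\,(1-|\zeta|/k)^+.$$
This integrand is continuous and bounded, and $f^{**}=0$. Over $D_k$, the function $f_R^{**}$ is positive if $R<k$ and zero if $R>k$. Hence (K) fails. Near its vertex, each cone $|x-x_0|<L|t-t_0|$ meets only finitely many discs. Hence (S) holds.

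## 3 Relaxation

For an integrand $g$ we write $g[u](t)=g(t,u(t),\nabla u(t))$ and $J_g(u)=\int_\Omega g[u]$. On a set $X$ of admissible functions we compare the problems
$$J_f(u)\to\inf,\quad u\in X, \tag{P}$$
$$J_{f^{**}}(u)\to\inf,\quad u\in X. \tag{PR}$$
For $\Gamma\subset\partial\Omega$ and $\varphi:\Gamma\to\mathbb R$, let $E(\varphi)=\{u\in\operatorname{Lip}(\overline\Omega):u|_\Gamma=\varphi\}$.

**Theorem 3.1** *Under* (H1) *and* (H2), *the following are equivalent.*

a) *Every $u\in\operatorname{Lip}(\overline\Omega)$ is the limit of a Lipschitz convergent sequence $u_k$ with $J_f(u_k)\to J_{f^{**}}(u)$.*

b) *For all $\Gamma$ and $\varphi$, problem* (PR) *is a lower semicontinuous relaxation of* (P) *on $E(\varphi)$ with respect to Lipschitz convergence.*

c) *The integrand $f$ satisfies* (S).

*In this case the functions $u_k-u$ in* a) *can be chosen with compact support in $\Omega$.*

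**Theorem 3.2** *Assume* (H1), (H2) *and $f(t,x,\zeta)\ge\Phi(|\zeta|)$, where $\Phi$ is a Young function and* (C) *holds. Then $J_{f^{**}}$ is weakly lower semicontinuous on $W^{1,1}(\Omega)$. For every $u\in W^{1,1}(\Omega)$ there are $u_k\in u+W_0^{1,1}(\Omega)$ such that*
$$u_k\rightharpoonup u\ \text{ in }W^{1,1}(\Omega),\qquad J_f(u_k)\to J_{f^{**}}(u).$$
*If $u$ is continuous, the convergence can be taken uniform as well.*

Both theorems follow from one approximation result. At a Lebesgue point $t_0$ of $u$ and $\nabla u$, let $\ell_u(t)=u(t_0)+\nabla u(t_0)\cdot(t-t_0)$.

**Definition 3.3** *The class $\mathcal D$ consists of those $u\in W^{1,1}(\Omega)$ for which, at almost every $t_0\in\Omega$,*
$$\liminf_{r\to0}\ r^{-1}\|u-\ell_u\|_{L^\infty(\partial B(t_0,r))}=0. \tag{3.1}$$
*Values on spheres are understood as traces.*

By Rademacher's theorem, $\mathcal D$ contains all Lipschitz functions.

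**Theorem 3.4** *Assume* (H1) *and* (H2). *Let $0<R\le\infty$, $u\in\mathcal D$ and $|\nabla u|<R$ a.e. Suppose that $J_f(u)<\infty$, or that $f\ge c|\zeta|-C$ for some constants $c>0$ and $C$. Then there are $u_k\in u+W_0^{1,1}(\Omega)$ such that*
$$|\nabla u_k|<R\ \text{ a.e.},\qquad u_k\to u\ \text{ in }L^1(\Omega),\qquad J_f(u_k)\to J_{f_R^{**}}(u).$$
*If $u$ is continuous, then $u_k\to u$ uniformly. If $u$ is Lipschitz, then each $u_k-u$ is Lipschitz with compact support in $\Omega$.*

The proofs require three lemmas. We shall often use the fact that two Sobolev functions have equal gradients almost everywhere on the set where they coincide.

**Lemma 3.5** a) *If $u\in\mathcal D$ and $v$ is Lipschitz, then $u+v$, $\min\{u,v\}$ and $\max\{u,v\}$ belong to $\mathcal D$.*

b) *If $n\le2$, then $\mathcal D=W^{1,1}(\Omega)$. If $n\ge3$ and* (C) *holds, then $\mathcal D$ contains every $u\in W^{1,1}(\Omega)$ with $\int_\Omega\Phi(|\nabla u|)<\infty$.*

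*Proof* a) The assertion on the sum is clear. Let $w=\min\{u,v\}$. For almost every $t_0$, either $u(t_0)\ne v(t_0)$ or $\ell_u=\ell_v$, and in both cases $\ell_w=\min\{\ell_u,\ell_v\}$ near $t_0$. On small spheres we therefore have $|w-\ell_w|\le|u-\ell_u|+|v-\ell_v|$, which gives (3.1) for $w$. The maximum is treated in the same way.

b) For $n=1$, the function $u$ is differentiable almost everywhere. Let $m=n-1\ge1$. For almost every $t_0$, the functions $v_r(y)=r^{-1}(u-\ell_u)(t_0+ry)$ tend to zero in $W^{1,1}(B_1)$ as $r\to0$ [20, §6.1]. If $n\ge3$, we also take $t_0$ to be a Lebesgue point of $\Phi(|\nabla u|)$. By convexity, $\int_{B_1}\Phi(|\nabla v_r|/2)$ then stays bounded.

By Fubini's theorem and Chebyshev's inequality, we can choose spheres $S=\partial B_{\rho(r)}$, $\frac12<\rho(r)<1$, such that $\|v_r\|_{W^{1,1}(S)}\to0$ and, for $n\ge3$, the integrals $\int_S\Phi(\gamma)$ stay bounded. Here $\gamma$ is half the norm of the tangential gradient of $v_r$. It suffices to show that $\|v_r\|_{L^\infty(S)}\to0$. For $m=1$ this follows from the embedding $W^{1,1}(S)\subset L^\infty(S)$.

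Let $m\ge2$. The potential estimate [21, Lemma 7.16], applied in charts, gives
$$|v_r(y)|\le C\|v_r\|_{L^1(S)}+C\int_S\gamma(z)|y-z|^{1-m}\,dz\quad\text{for a.e. }y\in S.$$
For $E\subset S$ we have $\int_E|y-z|^{1-m}dz\le C\mathcal H^m(E)^{1/m}$. The last term is therefore at most $C\int_0^\infty\mu(s)^{1/m}ds$, where $\mu(s)=\mathcal H^m(\{\gamma>s\})$. Since $\Phi(s)/s$ is nondecreasing, $\int_0^\infty\mu(s)\Phi(s)s^{-1}ds\le\int_S\Phi(\gamma)$. For large $A$, Hölder's inequality on $(0,A)$ and on $(A,\infty)$ now yields
$$\int_0^\infty\mu^{1/m}ds\le A^{1-\frac1m}\|\gamma\|_{L^1(S)}^{\frac1m}+\Big(\int_S\Phi(\gamma)\Big)^{\frac1m}\Big(\int_A^\infty\Big(\frac s{\Phi(s)}\Big)^{\frac1{m-1}}ds\Big)^{1-\frac1m}.$$
Let $r\to0$ and then $A\to\infty$. □

The next lemma is known. Part a) is the usual lamination (compare [2, Chapter X]), and part b) is due to Alberti [17, Theorem 1].

**Lemma 3.6** *Let $0<\theta<1$.*

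a) *Let $U$ be bounded and open, and let $\zeta=\sum\lambda_i\zeta_i$ be a finite convex combination of points of $B_M$. There are a Lipschitz function $\phi$ with compact support in $U$ and disjoint open sets $E_i\subset U$ such that*
$$|\zeta+\nabla\phi|<M\ \text{ a.e.},\qquad\zeta+\nabla\phi=\zeta_i\ \text{ on }E_i,\qquad|E_i|\ge(1-\theta)\lambda_i|U|.$$

b) *Let $h$ be a bounded measurable vector field on a ball $B$. There is a Lipschitz function $\chi$ vanishing on $\partial B$ such that $|B\cap\{\nabla\chi\ne h\}|\le\theta|B|$ and $\|\nabla\chi\|_\infty\le C_n\theta^{-1}\|h\|_\infty$. The constant $C_n$ depends only on $n$.*

*Proof* a) Suppose first that there are two vectors, with positive weights. If they coincide, take $\phi=0$ and cut $U$ by a hyperplane. Otherwise let $s$ be a 1-periodic Lipschitz function with $s'=\lambda_1$ on $(0,\lambda_0)$ and $s'=-\lambda_0$ on $(\lambda_0,1)$. Put $\phi(t)=k^{-1}\eta(t)\,s(k(\zeta_0-\zeta_1)\cdot t)$, where $\eta$ is a cutoff equal to 1 on an open set filling most of $U$. Then $\zeta+\nabla\phi$ lies within $O(1/k)$ of the segment $[\zeta_0,\zeta_1]$, and the assertion holds for large $k$.

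In general, write $\zeta=\lambda_0\zeta_0+(1-\lambda_0)\zeta'$. Apply the case of two vectors with $\theta/2$, and continue by induction on the open set corresponding to $\zeta'$.

b) For $n\ge2$ see [17]. For $n=1$, subtract a constant from $h$ on a subinterval of length $\theta|B|$ so that the mean becomes zero, and integrate. □

**Lemma 3.7** *Let $u\in\mathcal D$, $|\nabla u|<R\le\infty$ a.e., $g=f_R^{**}[u]\in L^1(\Omega)$ and $\varepsilon>0$. Almost every $t_0\in\Omega$ is the centre of arbitrarily small balls $B\Subset\Omega$ with the following property. There are a smaller concentric ball $B'$ and a function $w\in\mathcal D$, equal to $u$ outside $B$, such that:*

a) *on $\{w\ne u\}$, $|\nabla w|$ is essentially bounded by a constant less than $R$;*

b) *$\int_B|w-u|\le\varepsilon|B|$; if $u$ is continuous, then so is $w$, and $|w-u|\le\varepsilon$;*

c) *$\big|\int_{B'}f[w]-\int_Bg\big|\le\varepsilon|B|$;*

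d) *$\int_{B\setminus B'}\big(1+g+\mathbf 1_{\{w\ne u\}}f[w]\big)\le\varepsilon|B|$.*

*Proof* Apply Lemma 2.1 b) to $(u,\nabla u)$ with error $\varepsilon/2$. Put $F_i(t)=f(t,u(t),\zeta_i(t))$ and
$$\omega_k(t)=\max_i\sup_{|s|<1/k}|f(t,u(t)+s,\zeta_i(t))-F_i(t)|.$$
By continuity in $x$, rational $s$ suffice here. Thus the $\omega_k$ are measurable, and they tend to zero pointwise.

Fix a point $t_0$ at which (2.2) and (3.1) hold, which is a Lebesgue point of $u$, $\nabla u$, $g$ and all $a_N$, and at which all $\zeta_i$, $F_i$, $\omega_k$ are approximately continuous. Almost every point qualifies. Write $\ell=\ell_u$. Choose $M$ and $\delta>0$ with $\max_i|\zeta_i(t_0)|<M$ and $M+\delta<R$. Let $a=a_N$, where $N\ge M+\delta+|u(t_0)|+1$.

Let $0<\theta<1$, and fix $k$ with $\omega_k(t_0)<\theta$. By (3.1), there are arbitrarily small $r$ such that
$$|u-\ell|\le\delta\theta r\quad\text{on }\partial B,\qquad B=B(t_0,r). \tag{3.2}$$
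We use only such radii, and put $B'=B(t_0,(1-\theta)r)$. Below, the constants in $O(\theta)$ are independent of $\theta$ and $r$, and $o(1)$ refers to $r\to0$ with $\theta$ fixed.

Let $B^*$ be the set of $t\in B$ at which, for all $i$,
$$|u(t)-u(t_0)|<\frac1{2k},\quad\omega_k(t)<\theta,\quad|F_i(t)-F_i(t_0)|<\theta,\quad|\zeta_i(t)-\zeta_i(t_0)|<\frac{\delta\theta}{C_n}.$$
Then $|B\setminus B^*|=o(1)|B|$. Apply Lemma 3.6 a) on $B'$ to $\nabla u(t_0)=\sum\lambda_i(t_0)\zeta_i(t_0)$, obtaining $\phi$ and $E_i$. Next apply Lemma 3.6 b) on $B'$ to the field $h$ that equals $\zeta_i-\zeta_i(t_0)$ on $E_i\cap B^*$ and zero elsewhere. This gives $\chi$ with $|\nabla\chi|\le\delta$. Extend $\phi$ and $\chi$ by zero, and define on $B$
$$\psi(t)=\delta\big(|t-t_0|-(1-\theta)r\big)^+,\qquad w=\max\big\{\ell-\psi,\ \min\{u,\ell+\psi\}\big\}+\phi+\chi.$$
By (3.2), $w$ and $u$ have the same trace on $\partial B$. Setting $w=u$ outside $B$, we obtain a function in $W^{1,1}(\Omega)$, which is continuous if $u$ is. It belongs to $\mathcal D$ by Lemma 3.5 a), because (3.1) is a local property.

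On $B'$ we have $w=\ell+\phi+\chi$. At each point of $B\setminus B'$, $w$ equals $u$ or $\ell\pm\psi$. Hence
$$|\nabla w|\le M+\delta\quad\text{a.e. on }B'\cup\{w\ne u\},$$
which proves a). Moreover, $|w-u(t_0)|\le2(M+\delta)r$ on $B$. For small $r$ this gives b), and also
$$f[w]\le a\quad\text{a.e. on }B'\cup\{w\ne u\}. \tag{3.3}$$

Put $G_i=E_i\cap B^*\cap\{\nabla\chi=h\}$. Almost everywhere on $G_i$ we have $\nabla w(t)=\zeta_i(t)$ and, for small $r$, $|w-u|<1/k$. Consequently
$$|f[w]-F_i(t_0)|\le2\theta\quad\text{a.e. on }G_i. \tag{3.4}$$
The sets $G_i$ are disjoint, and $|G_i|\ge(\lambda_i(t_0)-O(\theta)-o(1))|B|$. Since the weights sum to 1, it follows that $|G_i|=(\lambda_i(t_0)+O(\theta)+o(1))|B|$. Thus $Z=B\setminus\bigcup G_i$ has measure $(O(\theta)+o(1))|B|$. As $t_0$ is a Lebesgue point of $g$ and $a$,
$$\int_Z(1+g+a)=(O(\theta)+o(1))|B|. \tag{3.5}$$
From (3.3)–(3.5) we obtain
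$$\int_{B'}f[w]=\Big(\sum\lambda_i(t_0)F_i(t_0)+O(\theta)+o(1)\Big)|B|.$$
The sum differs from $g(t_0)$ by at most $\varepsilon/2$, and $\int_Bg=(g(t_0)+o(1))|B|$. Taking first $\theta$ and then $r$ small gives c). Since $B\setminus B'\subset Z$, relations (3.3) and (3.5) also give d). □

*Proof of Theorem 3.4* If $J_{f_R^{**}}(u)=\infty$, take $u_k=u$. Assume therefore that $f_R^{**}[u]$ is integrable.

Let $U\subset\Omega$ be open and $\varepsilon>0$. Apply Lemma 3.7 with $\varepsilon'=\varepsilon/(1+|\Omega|)$. By Vitali's covering theorem, we can select finitely many of its balls, with disjoint closures in $U$, so that the integral of $1+f_R^{**}[u]$ over the rest of $U$ is at most $\varepsilon'$. Modify $u$ in each of them and call the result $w$. Let $U'$ be $U$ with the closed inner balls removed. Then $\|w-u\|_{L^1}\le\varepsilon$ and
$$\Big|\int_{U\setminus U'}f[w]-\int_Uf_R^{**}[u]\Big|\le\varepsilon,\qquad\int_{U'}\big(1+f_R^{**}[u]+\mathbf 1_{\{w\ne u\}}f[w]\big)\le\varepsilon. \tag{3.6}$$
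In particular,
$$\int_{U'}\big(1+f_R^{**}[w]\big)\le\varepsilon. \tag{3.7}$$
The function $w$ again satisfies the assumptions of Lemma 3.7, and $w-u$ has compact support in $U$. If $u$ is continuous, then so is $w$, and $|w-u|\le\varepsilon$.

Suppose that $J_f(u)<\infty$, and take $U=\Omega$. By (3.6),
$$|J_f(w)-J_{f_R^{**}}(u)|\le2\varepsilon+\int_{U'}f[u].$$
The right side tends to zero with $\varepsilon$, because $|U'|\le\varepsilon$. By (H1), this case includes every Lipschitz $u$. For such $u$, the function $w-u$ has bounded gradient and compact support, so it is Lipschitz.

Suppose now that $f\ge c|\zeta|-C$. This minorant is convex, so $|\zeta|\le C'(1+f_R^{**})$ for some $C'$. Start from $(w_0,U_0)=(u,\Omega)$. Obtain $(w_j,U_j)$ by applying the construction above to $(w_{j-1},U_{j-1})$ with $\varepsilon_j=2^{-j}\varepsilon$. For $j\ge2$, relations (3.6) and (3.7) give
$$\int_{U_{j-1}\setminus U_j}(1+f[w_j])\le\varepsilon_{j-1}+\varepsilon_j,\qquad\int_{U_{j-1}}\big(|\nabla w_{j-1}|+|\nabla w_j|\big)\le3C'\varepsilon_{j-1}.$$
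Since $w_j=w_{j-1}$ outside $U_{j-1}$, the sequence $w_j$ converges in $W^{1,1}$ to some $w\in u+W_0^{1,1}(\Omega)$. We have $\|w-u\|_{L^1}\le\varepsilon$, and $|w-u|\le\varepsilon$ if $u$ is continuous.

The sets $U_{j-1}\setminus U_j$ partition $\Omega$ up to a null set, and $w=w_j$ on the $j$th of them. Therefore $|\nabla w|<R$ a.e., and
$$|J_f(w)-J_{f_R^{**}}(u)|\le\varepsilon_1+\sum_{j\ge2}(\varepsilon_{j-1}+\varepsilon_j)=2\varepsilon.$$
In both cases it remains to take $\varepsilon=1/k$. □

For lower bounds we use the following form of Ioffe's theorem [22]. Let $g:\Omega\times\mathbb R\times\mathbb R^n\to[0,\infty]$ be Lebesgue–Borel measurable, lower semicontinuous in $(x,\zeta)$ and convex in $\zeta$. If $u_k\to u$ in $L^1$ and $\nabla u_k\rightharpoonup\nabla u$ in $L^1$, then $J_g(u)\le\liminf J_g(u_k)$.

In particular, suppose that $u_k\to u$ uniformly, with Lipschitz constants at most $L<R<\infty$. Then for every measurable $E\subset\Omega$,
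$$\int_Ef_R^{**}[u]\le\liminf_{k\to\infty}\int_Ef_R^{**}[u_k]. \tag{3.8}$$
Indeed, by Lemma 2.1 the theorem applies to the integrand equal to $\mathbf 1_Ef_R^{**}$ for $|\zeta|\le L$ and to $+\infty$ otherwise.

*Proof of Theorem 3.1* c) ⇒ b). Let $u$ have Lipschitz constant less than $L$. Apply (S) at every point of the graph of $u$, and cover $\overline\Omega$ by finitely many of the resulting balls $B(t_i,1/R_i)$. Put $R=\max R_i$ and
$$O=\bigcup_i\big\{(t,x):|t-t_i|<1/R_i,\ |x-u(t_i)|<L|t-t_i|\big\}.$$
This set is open and contains $(t,u(t))$ for all $t\in\overline\Omega$ other than the $t_i$. Outside a null set of values of $t$, we have $f_R^{**}=f^{**}$ on $O\times B_L$. In particular $f_R^{**}[u]=f^{**}[u]$ a.e.

Theorem 3.4 now gives $u_k\to u$ uniformly with $J_f(u_k)\to J_{f^{**}}(u)$. The functions $u_k-u$ have compact support and gradients bounded by $2R$. Thus the convergence is Lipschitz and the boundary values are preserved.

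To prove lower semicontinuity, let $u_k\to u$ be any Lipschitz convergent sequence, and choose $L$ above larger than its common Lipschitz constant. Let $E\subset\Omega$ be compact and contain none of the $t_i$. For large $k$, the graph of $u_k$ over $E$ lies in $O$. Hence (3.8) gives $\int_Ef^{**}[u]\le\liminf J_{f^{**}}(u_k)$. Now let $E$ exhaust $\Omega$ up to a null set.

b) ⇒ a). Take $\Gamma=\emptyset$.

a) ⇒ c). Let $u$ be Lipschitz and let $u_k$ be as in a). For all large $R$, relation (3.8) gives $J_{f_R^{**}}(u)\le\lim J_f(u_k)=J_{f^{**}}(u)<\infty$. Thus, as observed in [5, Section 1.3],
$$f_R^{**}[u]=f^{**}[u]\quad\text{a.e., for all large }R. \tag{3.9}$$
Suppose that (S) fails for some $t_0,x_0,L$. We construct a Lipschitz function violating (3.9).

For finite $R>L$ and $t\in\Omega$, put
$$D_R(t)=\{(x,\zeta):|x-x_0|<L|t-t_0|,\ |\zeta|<L,\ f_R^{**}(t,x,\zeta)>f^{**}(t,x,\zeta)\}.$$
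This set is open, because $f_R^{**}(t,\cdot,\cdot)$ is continuous and $f^{**}(t,\cdot,\cdot)$ is a decreasing limit of continuous functions. By assumption, $D_R(t)$ is nonempty for a non-null set of $t\in B(t_0,1/R)$. Hence some ball $V$ from a countable base of $\mathbb R^{1+n}$ lies in $D_R(t)$ for all $t$ in a non-null set $E\subset\Omega\cap B(t_0,1/R)$.

Choose $(x',\zeta')\in V$, and choose $t'\in E$ such that each neighbourhood of $t'$ meets $E$ in a non-null set. Note that $t'\ne t_0$, since $D_R(t')\neq\emptyset$. The affine function $\ell(t)=x'+\zeta'\cdot(t-t')$ then satisfies $f_R^{**}[\ell]>f^{**}[\ell]$ on a non-null subset of each neighbourhood of $t'$.

Carry this out for $R_k\to\infty$, $k\ge1$, obtaining points $t_k$ and affine functions $\ell_k$. Choose the $R_k$ successively so that $d_k=|t_k-t_0|$ satisfies $d_{k+1}<d_k/4$. The balls $B(t_k,d_k/2)$ are then disjoint, and $|\ell_k-x_0|\le2Ld_k$ on the $k$th ball. Take cutoffs $0\le\eta_k\le1$ that vanish outside this ball, equal 1 on $B(t_k,d_k/4)$, and satisfy $|\nabla\eta_k|\le4/d_k$. The function
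$$u=x_0+\sum_k\eta_k(\ell_k-x_0)$$
is $9L$-Lipschitz on $\mathbb R^n$ and equals $\ell_k$ near $t_k$. It violates (3.9). □

*Proof of Theorem 3.2* By Lemma 2.1 and Corollary 2.4, $f^{**}$ is a Carathéodory integrand. Weak convergence in $W^{1,1}(\Omega)$ implies strong convergence in $L^1(\Omega)$, by Rellich's theorem on balls and uniform integrability. Lower semicontinuity therefore follows from Ioffe's theorem.

If $J_{f^{**}}(u)=\infty$, take $u_k=u$. Otherwise $\int_\Omega\Phi(|\nabla u|)<\infty$, because $f^{**}\ge\Phi(|\zeta|)$. So $u\in\mathcal D$ by Lemma 3.5 b), and Theorem 3.4 applies with $R=\infty$. Along the resulting sequence we may assume that $\int_\Omega\Phi(|\nabla u_k|)$ is bounded. The gradients are then uniformly integrable, and $u_k\to u$ in $L^1$ implies $u_k\rightharpoonup u$ in $W^{1,1}$. □

**Remark 3.8** Theorem 3.1 and Corollary 2.4 contain [1, Theorem 3.3]. The integrand there may take negative values. However, only bounded values of $x$ matter for a uniformly convergent sequence, so one may truncate $x$ and add a constant to $f$.

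**Remark 3.9** Continuity in $x$ cannot be replaced by lower semicontinuity. For $f=(|\zeta|^2-1)^2+\mathbf 1_{\{x\ne0\}}$ we have $J_{f^{**}}(0)=0$. On the other hand, $J_f(v)\ge|\Omega|$ for every $v$, since $\nabla v=0$ a.e. on $\{v=0\}$. The extension to normal integrands suggested in [1, Remark 3.9] therefore needs further hypotheses.

## 4 Sharpness of the Growth Condition

**Theorem 4.1** *Let $n\ge3$, and let $\Phi$ be a Young function for which the integral in* (C) *diverges. For every nonempty bounded open $\Omega$ there are an integrand $f\in C^\infty(\mathbb R^n\times\mathbb R\times\mathbb R^n)$ with $f\ge\Phi(|\zeta|)$ and a continuous $u\in W^{1,1}(\Omega)$ with compact support such that*
$$J_{f^{**}}(u)+1\le\inf_{v\in W^{1,1}(\Omega)}J_f(v)<\infty.$$

Thus (PR) is not a relaxation of (P) on $W^{1,1}(\Omega)$ or on $W_0^{1,1}(\Omega)$, whatever convergence is used.

The function $u$ will have ridges and valleys along two interlaced families of grids. A competitor of small energy is forced to follow them from each scale to the next. It must then vanish on a set of positive measure, where its gradient cannot oscillate. We first show that such ridges cost little.

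**Lemma 4.2** *Let $n$ and $\Phi$ be as in Theorem 4.1, let $\Sigma\subset\mathbb R^n$ be a finite union of segments, and let $0<r\le1$. There is a Lipschitz function $\phi:\mathbb R^n\to[0,1]$ that equals 1 near $\Sigma$, vanishes where $\operatorname{dist}(\cdot,\Sigma)\ge r$, and satisfies $\int\Phi(|\nabla\phi|)\le1$.*

*Proof* Put $m=n-1$ and $d=\operatorname{dist}(\cdot,\Sigma)$. Then $|\{d<\rho\}|\le C\rho^m$ for $\rho\le1$. Fix $k_0$ with $\Phi(2^{k_0})>0$. The numbers $q_k=(2^k/\Phi(2^k))^{1/(m-1)}$, $k\ge k_0$, are nonincreasing, and $\sum2^kq_k=\infty$ by assumption. With sums taken over $k_0\le k\le k_1$, set
$$Q=\sum2^kq_k,\qquad\rho_k=4q_k/Q,\qquad\phi=\min\Big\{1,\ \sum2^{k-1}(\rho_k-d)^+\Big\}.$$
The last sum equals 2 on $\Sigma$, so $\phi=1$ near $\Sigma$. As $k_1\to\infty$ we have $Q\to\infty$, so eventually all $\rho_k<r$. Almost everywhere, $|\nabla\phi|\le\max_k2^k\mathbf 1_{\{d<\rho_k\}}$. Hence
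$$\int\Phi(|\nabla\phi|)\le C\sum\Phi(2^k)\rho_k^m=C4^mQ^{1-m},$$
which tends to zero because $m\ge2$. □

*Proof of Theorem 4.1* **Step 1: the function $u$.** We may assume that $0\in\Omega$. For $j\ge1$, put $c_j=4^{-j-1}/3$. Choose $r_j>0$ such that each $r_j/r_{j+1}$ is an odd integer and
$$\sum_j\frac{r_{j+1}}{r_j}<\frac1{12},\qquad(n+1)\sum_j\frac{(j+1)r_j}{c_j}\le\frac14,\qquad[-2r_1,2r_1]^n\subset\Omega. \tag{4.1}$$
To do so, fix the ratios first and then take $r_1$ small.

Let $Z_j^+=r_j\mathbb Z$ and $Z_j^-=r_j(\mathbb Z+\frac12)$. Since the ratios are odd, $Z_j^\pm\subset Z_{j+1}^\pm$. Let $\Sigma_j^\pm$ be the set of points of $[-r_1,r_1]^n$ having at least $n-1$ coordinates in $Z_j^\pm$. Because $n\ge3$, any two sets of $n-1$ indices intersect. Hence $\operatorname{dist}(\Sigma_j^+,\Sigma_j^-)\ge r_j/2$.

Let $\phi_j^\pm$ be given by Lemma 4.2 for $\Sigma_j^\pm$ and $r=r_{j+1}$. The supports of $\phi_j^+$ and $\phi_j^-$ are disjoint. Choose a decreasing sequence $0<\sigma_j\le r_{j+1}$ such that $\phi_j^\pm=1$ within distance $\sigma_j$ of $\Sigma_j^\pm$. Define
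$$u=\sum_{j\ge1}4^{-j}(\phi_j^+-\phi_j^-).$$
The series converges uniformly and in $W^{1,1}$. Its sum has compact support in $\Omega$, and $|u|\le1/3$. Since $2\sum4^{-j}=2/3$, convexity gives
$$I:=\int_\Omega\Phi(|\nabla u|+2)\le\tfrac23+\tfrac13\Phi(6)|\Omega|<\infty.$$
Put $\Lambda=I+1$.

Let $T$ be the set of points of $[0,r_1/2]^n$ all of whose coordinates lie at distance at least $3r_{j+1}$ from $Z_j^+\cup Z_j^-$, for every $j$. The $j$th condition removes from $[0,r_1/2]$ the proportion $12r_{j+1}/r_j$ of its length. Thus $|T|>0$ by (4.1). Also, $u=0$ on $T$.

**Step 2: paths along the ridges.** Fix $t\in T$, and let $p_j$ be the point of $(Z_j^+)^n$ nearest to $t$. Join $p_j$ to $p_{j+1}$ by a polygonal path $P_j$, changing one coordinate at a time. Then $P_j\subset\Sigma_{j+1}^+$, and its length is at most $nr_j$. We claim that
$$u\ge2c_j\quad\text{on }W_j:=B(p_j,\sigma_j)\cup\{\operatorname{dist}(\cdot,P_j)<\sigma_{j+1}\}. \tag{4.2}$$

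Let $i\le j$. In the maximum norm, $|t-p_i|_\infty\le r_i/2-3r_{i+1}$, and $|p_l-t|_\infty\le r_{i+1}$ for $l>i$. Hence $p_j$, $p_{j+1}$ and all of $P_j$ lie in the cube $\{s:|s-p_i|_\infty\le r_i/2-2r_{i+1}\}$. This cube is at distance at least $2r_{i+1}$ from $\Sigma_i^-$. Since $W_j$ lies within $r_{j+1}\le r_{i+1}$ of $P_j$, we get $\phi_i^-=0$ on $W_j$.

On the tube around $P_j$ we also have $\phi_{j+1}^+=1$ and $\phi_{j+1}^-=0$. There $u\ge4^{-j-1}-\sum_{i>j+1}4^{-i}=2c_j$. On $B(p_j,\sigma_j)$ we have $\phi_j^+=1$, so $u\ge4^{-j}-\sum_{i>j}4^{-i}>2c_j$. This proves (4.2).

**Step 3: the integrand.** Extend $u$ by zero to $\mathbb R^n$. Its graph is closed, so it is the zero set of a smooth function $\beta\ge0$ on $\mathbb R^{n+1}$. After adding a smooth nonnegative function of $x$ that vanishes on $[-\frac12,\frac12]$, we may assume that $\beta\ge1$ for $|x|\ge1$. By compactness,
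$$b(\delta):=\inf\{\beta(s,x):s\in\overline\Omega,\ |x-u(s)|\ge\delta\}>0\quad\text{for every }\delta>0.$$
Choose constants
$$M_0\ge\frac{4\Lambda}{b(c_1)|B_{\sigma_1}|},\qquad M_j=\frac{\Lambda}{b(c_j)|B_{\sigma_{j+1}}|}\quad(j\ge1).$$
Let $\kappa$ be a smooth convex function with $\kappa(s)\ge s^+$ and $\kappa(s)=0$ for $s\le-\frac12$. Put
$$\Psi(\zeta)=M_0(1+|\zeta|^{2n})+\sum_{j\ge1}M_j\,\kappa(|\zeta|-j).$$
The sum is locally finite and vanishes near the origin, so $\Psi$ is smooth.

Let $H$ be the mollification of $\Phi(|\cdot|)$ by a nonnegative even kernel supported in $B_1$. It is smooth, convex and even, and $\Phi(|\zeta|)\le H(\zeta)\le\Phi(|\zeta|+1)$. Take $0\le h\in C_c^\infty(B_1)$ with $h(0)=\Lambda/|T|$. Define
$$f(t,x,\zeta)=H(\zeta)+h(\zeta)+\beta(t,x)\Psi(\zeta). \tag{4.3}$$
The last term vanishes on the graph of $u$. Moreover, $h=0$ outside $B_1$, and every point of $B_1$ is a convex combination of two unit vectors. Hence $f^{**}[u]\le\Phi(|\nabla u|+2)$, and so $J_{f^{**}}(u)\le I$. Clearly $J_f(0)<\infty$.

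It remains to show that $J_f(v)\ge\Lambda$ for every $v\in W^{1,1}(\Omega)$. We may assume that
$$\int_\Omega\beta(s,v)\Psi(\nabla v)\,ds\le\Lambda. \tag{4.4}$$
We shall deduce that $v=0$ a.e. on $T$. Then $\nabla v=0$ a.e. on $T$, and $J_f(v)\ge h(0)|T|=\Lambda$.

**Step 4: passage from one scale to the next.** Fix $t\in T$ and keep the notation of Step 2. Denote the mean of $z$ over a ball $B$ by $\langle z\rangle_B$, and put
$$z_j=\min\{1,(1-v/c_j)^+\},\qquad\mu_j=\langle z_j\rangle_{B(p_j,\sigma_j)}.$$
Note that $z_{j+1}\le z_j$. By (4.2), at points of $W_j$ where $z_j>0$ we have $u-v\ge c_j$, and hence $\beta(s,v)\ge b(c_j)$. Since $\Psi\ge M_0$, relation (4.4) gives $\mu_1\le1/4$.

Next, $|\zeta|\le j+\Psi(\zeta)/M_j$. Therefore
$$|\nabla z_j|\le\frac1{c_j}\Big(j+\frac{\beta(s,v)\Psi(\nabla v)}{b(c_j)M_j}\Big)\quad\text{a.e. on }W_j.$$
By (4.4) and the choice of $M_j$, we get $\langle|\nabla z_j|\rangle_B\le(j+1)/c_j$ for every ball $B\subset W_j$ of radius at least $\sigma_{j+1}$.

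If the centre $p$ and radius $\sigma$ of a ball depend piecewise smoothly on a parameter $\tau$, a change of variables to the unit ball shows that
$$\Big|\frac d{d\tau}\langle z\rangle_{B(p,\sigma)}\Big|\le(|p'|+|\sigma'|)\,\langle|\nabla z|\rangle_{B(p,\sigma)}.$$
Shrink $B(p_j,\sigma_j)$ to radius $\sigma_{j+1}$, and then move it along $P_j$. All these balls lie in $W_j$, so
$$\mu_{j+1}\le\langle z_j\rangle_{B(p_{j+1},\sigma_{j+1})}\le\mu_j+(n+1)r_j\frac{j+1}{c_j}.$$
In view of (4.1),
$$\mu_j\le1/2\quad\text{for all }j. \tag{4.5}$$

**Step 5: conclusion.** Suppose that $t\in T$ is a Lebesgue point of $v$ with $v(t)=-2\delta<0$. Put $y=\min\{1,(-v/\delta-1)^+\}$. Then $y\le z_j$ for every $j$, and $y$ has Lebesgue value 1 at $t$.

Since $u(t)=0$, we have $u>-\delta/2$ on a ball $B\subset\Omega$ centred at $t$. Almost everywhere on $B\cap\{\nabla y\ne0\}$ we have $v<-\delta$, and so $\beta(s,v)\ge b(\delta/2)$. Thus (4.4) gives $y\in W^{1,2n}(B)$, and $y$ has a continuous representative by Morrey's theorem. The balls $B(p_j,\sigma_j)$ shrink to $t$, so the means of $y$ over them tend to 1. This contradicts (4.5).

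Hence $v\ge0$ a.e. on $T$. Steps 2, 4 and 5 apply equally to $-u$ and $-v$, with the roles of $Z_j^+$ and $Z_j^-$ exchanged. They give $v\le0$ a.e. on $T$. □

## 5 Minimizing Sequences and the Lavrentiev Phenomenon

In this section $X$ is a closed affine subspace of $W^{1,1}(\Omega)$ that contains a Lipschitz function and satisfies $X+W_0^{1,1}(\Omega)=X$. This covers Lipschitz Dirichlet data and free boundary values. The *Lavrentiev gap* of $f$ is
$$\operatorname{gap}(f)=\inf_{X\cap\operatorname{Lip}(\overline\Omega)}J_f-\inf_XJ_f,$$
and the Lavrentiev phenomenon occurs when it is positive. Theorem 3.4 with $R=\infty$ shows that, under (H1) and (H2) alone,
$$\inf_{X\cap\operatorname{Lip}(\overline\Omega)}J_f=\inf_{X\cap\operatorname{Lip}(\overline\Omega)}J_{f^{**}}. \tag{5.1}$$

**Theorem 5.1** *Assume* (H1) *and* (H2). *Suppose that $f\ge\Phi(|\zeta|)$ for a Young function satisfying* (C), *or merely that $n\le2$ and $f\ge c|\zeta|-C$ with $c>0$. Then* (P) *and* (PR) *have the same infimum on $X$, and*
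$$\operatorname{gap}(f)=\operatorname{gap}(f^{**}).$$

*Proof* The infima on $X$ agree by Theorem 3.2 in the first case, and by Theorem 3.4 and Lemma 3.5 b) in the second. Combine this with (5.1). □

In [1, Section 4], Lipschitz solutions of (PR) are used to produce Lipschitz convergent minimizing sequences of (P). Relaxation on the whole Sobolev space supplies the converse.

**Corollary 5.2** *Let the assumptions of Theorem 3.2 hold, and let $f$ satisfy* (S), *as it does if it is bounded on bounded sets. A function $u$ is the limit of a Lipschitz convergent minimizing sequence of* (P) *on $X$ if and only if it is a Lipschitz solution of* (PR) *on $X$. If such a function exists, neither problem exhibits the Lavrentiev phenomenon.*

*Proof* For a Lipschitz solution of (PR), Theorem 3.1 provides the required sequence. Conversely, let $u_k\to u$ be a Lipschitz convergent minimizing sequence. It converges weakly in $W^{1,1}$, so $u\in X$. By Theorems 3.2 and 5.1,
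$$J_{f^{**}}(u)\le\lim J_f(u_k)=\inf_XJ_f=\inf_XJ_{f^{**}}.$$
The last assertion follows from the definition of the gap. □

Finally, without (C) convexification can create the phenomenon.

**Theorem 5.3** *Let $n$ and $\Phi$ be as in Theorem 4.1, let $\Omega$ be a ball, and let $X=W^{1,1}(\Omega)$. There is a smooth integrand $\tilde f\ge\Phi(|\zeta|)$ such that $J_{\tilde f}$ attains its minimum on $X$ at a constant function, while $\operatorname{gap}(\tilde f^{**})\ge1/2$.*

*Proof* We use the construction of Theorem 4.1. Put $\nu=(I+\frac12)/|\Omega|$, so that $\nu>\Phi(2)\ge H(0)=\min H$. By Morrey's inequality, there is $c_\Omega>0$ such that $\int_\Omega|\nabla y|^{2n}\ge c_\Omega$ for every $y\in W^{1,1}(\Omega)$ with essential oscillation 1. In Step 3, take $M_0$ so large that also $M_0\ge\nu$ and $M_0c_\Omega\ge\Lambda$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, with $\vartheta(x)=1$ for $x\le2$ and $\vartheta(x)=0$ for $x\ge3$. With $f$ as in (4.3), set
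$$\tilde f=\vartheta(x)f+(1-\vartheta(x))\big(H(\zeta)-H(0)+\nu\big).$$
Then $\tilde f\ge H\ge\Phi(|\zeta|)$, and $\tilde f\ge\nu$ for $x\ge1$.

Let $v\in X$. If $v\le2$ a.e., then $J_{\tilde f}(v)=J_f(v)\ge\Lambda$. If $v\ge1$ a.e., then $J_{\tilde f}(v)\ge\nu|\Omega|$. In the remaining case, the truncation of $v$ to $[1,2]$ has essential oscillation 1, and hence $J_{\tilde f}(v)\ge M_0c_\Omega\ge\Lambda$. Thus the minimum of $J_{\tilde f}$ is $\nu|\Omega|=I+\frac12$, and it is attained at $v\equiv3$.

By (5.1), the infimum of $J_{\tilde f^{**}}$ over Lipschitz functions is also $I+\frac12$. But $J_{\tilde f^{**}}(u)=J_{f^{**}}(u)\le I$. □

## References

[1] Hüsseinov, F.: Relaxation and nonoccurrence of the Lavrentiev phenomenon for nonconvex problems. *Acta Math. Sin. (Engl. Ser.)*, **29**, 1185–1198 (2013)

[2] Ekeland, I., Temam, R.: Convex Analysis and Variational Problems, North-Holland, Amsterdam, 1976

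[3] Marcellini, P., Sbordone, C.: Semicontinuity problems in the calculus of variations. *Nonlinear Anal.*, **4**, 241–257 (1980)

[4] Bertin, T.: Integral representations of lower semicontinuous envelopes and Lavrentiev phenomenon for non continuous Lagrangians. *Nonlinear Anal. Real World Appl.*, **86**, 104414 (2025)

[5] Bertin, T., Huguet, P.: Relaxation of non-convex integral functionals in the multidimensional scalar case. arXiv:2510.07085 (2025)

[6] Bousquet, P.: Non occurrence of the Lavrentiev gap for multidimensional autonomous problems. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, **24**, 1611–1670 (2023)

[7] Borowski, M., Bousquet, P., Chlebicka, I., Lledos, B., Miasojedow, B.: Discarding Lavrentiev's gap in non-autonomous and non-convex variational problems. arXiv:2410.14995 (2024)

[8] Sychev, M. A., Sycheva, N. N.: Young measure approach to the weak convergence theory in the calculus of variations and strong materials. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, **15**, 561–598 (2016)

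[9] Mandallena, J.-P., Sychev, M.: New relaxation theorems with applications to strong materials. *Proc. Roy. Soc. Edinburgh Sect. A*, **148**, 1029–1047 (2018)

[10] Anza Hafsa, O., Mandallena, J.-P.: On the relaxation of unbounded multiple integrals. arXiv:1207.2652 (2012)

[11] Calderón, A. P.: On the differentiability of absolutely continuous functions. *Riv. Mat. Univ. Parma*, **2**, 203–213 (1951)

[12] Lavrentiev, M.: Sur quelques problèmes du calcul des variations. *Ann. Mat. Pura Appl.*, **4**, 7–28 (1927)

[13] Manià, B.: Sopra un esempio di Lavrentieff. *Boll. Un. Mat. Ital.*, **13**, 147–153 (1934)

[14] Goffman, C., Ziemer, W. P.: Higher dimensional mappings for which the area formula holds. *Ann. of Math.*, **92**, 482–488 (1970)

[15] Koch, L., Ruf, M., Schäffner, M.: On the Lavrentiev gap for convex, vectorial integral functionals. *J. Funct. Anal.*, **288**, 110793 (2025)

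[16] Sychev, M. A.: Characterization of homogeneous scalar variational problems solvable for all boundary data. *Proc. Roy. Soc. Edinburgh Sect. A*, **130**, 611–631 (2000)

[17] Alberti, G.: A Lusin type theorem for gradients. *J. Funct. Anal.*, **100**, 110–118 (1991)

[18] Rockafellar, R. T.: Convex Analysis, Princeton University Press, Princeton, 1970

[19] Kechris, A. S.: Classical Descriptive Set Theory, Springer, New York, 1995

[20] Evans, L. C., Gariepy, R. F.: Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992

[21] Gilbarg, D., Trudinger, N. S.: Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, Berlin, 1983

[22] Ioffe, A. D.: On lower semicontinuity of integral functionals. I. *SIAM J. Control Optim.*, **15**, 521–538 (1977)
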